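# Short Consistency Proofs for Characteristic-Function ICA, With a Correction for Prewhitening

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen and Bickel stated two principal theorems on the characteristic-function method of independent component analysis (CHFICA), one for the plain estimator and one for its prewhitened version. We treat both by elementary arguments, for identifiable noiseless models and a positive symmetric weight density. The first theorem is proved in full. The estimator is consistent up to labeling, and it is asymptotically normal at rate $\sqrt n$ if the sources have finite means and the weight has finite variance. The second theorem asserts consistency of the row-normalized prewhitened estimator. We show that it is false as stated in both of its heavy-tailed cases, and we prove a repaired version: the matrix of sample correlations between recovered and true sources tends to the identity, up to labeling. This holds when at most one source has infinite variance and, for a weight of finite variance, in every identifiable two-source model. The original conclusion is recovered for finite-variance sources and, with such a weight, for a single heavy tail no heavier than Cauchy or for two stable sources of equal index.**

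***Index Terms*—Asymptotic normality, characteristic function, consistency, heavy tails, independent component analysis, prewhitening.**

## I. Introduction

Independent component analysis (ICA) seeks to recover hidden sources from i.i.d. observations $\mathbf X(1),\dots,\mathbf X(n)$ of

$$\mathbf X=A\mathbf S. \tag{1}$$

Here $A$ is a nonsingular $m\times m$ matrix, $m\ge2$, and $\mathbf S$ has independent components. We always assume the identifiability conditions: no source is constant, and at most one is Gaussian. The sources are scaled so that $W_P=A^{-1}$ has rows of unit length.

CHFICA was proposed by Eriksson and Koivunen [3] and analyzed by Chen and Bickel [1]. Theorem 1 of [1] gives consistency and, under second moments, $\sqrt n$-consistency and asymptotic normality. Its proof uses limit theorems for U-processes. Theorem 4 of [1], announced there as the main result, concerns the prewhitened estimator. It asserts that the estimator, with its rows normalized, converges in probability to $W_P$ in three cases:

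- i) all variances are finite;
- ii) exactly one variance is infinite;
- iii) there are two sources, both stable and heavy-tailed.

The full proofs are deferred to a supplement [2], which we have not been able to consult.

Among later works, Starck [4] treats characteristic-function ICA as a moment problem in a Hilbert space and obtains asymptotic normality under second moments. The related distance covariance estimator is studied in [5] and [6]. Davis and Ng [7, Prop. 2] record a consistency result of Davis and Fernandes for its prewhitened form with one source of infinite variance. Anderson *et al.* [8] also study whitening of heavy-tailed data by the sample covariance.

Our Theorem 1 proves Theorem 1 of [1] with first moments in place of second moments. **Theorem 4 of [1] cannot be proved as stated: our Theorem 4 refutes cases ii) and iii).** The obstacle is that row normalization multiplies a small error by a large ratio of sample standard deviations. Our Theorem 2 removes this factor and covers all three cases, with no stability assumption. For two heavy tails it requires a weight of finite variance, such as the Gaussian weight in the algorithm of [1]. Our Theorem 3 restores the original conclusion under tail conditions that include the Cauchy experiment of [1].

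The proofs use no U-processes, no uniform laws of large numbers, and no perturbation bounds for square roots of badly scaled matrices. Several of their devices are borrowed. The least-squares comparison follows Pakes and Pollard [9], and the permutation identity is Pitman's [10]. The truncation argument is that of Klass, reported in [1]. Bounding a kernel contrast from below by a single covariance is familiar from [11]. What we need of these is proved here. From ICA theory we cite only the Darmois–Skitovich theorem, on which identifiability rests.

Section II treats CHFICA. Section III rewrites the prewhitened problem, Section IV analyzes it, and Section V concludes. The Appendix contains four short lemmas.

We write $\hat E$ for the average over the sample, $\widehat{\rm cov}(f,g)=\hat Efg-\hat Ef\,\hat Eg$, and $\widehat{\rm var}f=\hat E|f-\hat Ef|^2$. The letter $K$ denotes a constant that may change from line to line. The relation $\xi_n\asymp_P\eta_n$ means that both $\xi_n/\eta_n$ and its reciprocal are $O_P(1)$.

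## II. Large-Sample Behavior of CHFICA

### A. The Estimator

Fix a positive symmetric probability density $\lambda$ on $\mathbb R$. Let $\mathcal H$ be the space of complex functions on $\mathbb R^m$ that are square integrable for $\prod_k\lambda(t_k)\,dt_k$. We regard it as a real Hilbert space, with the real part of the usual inner product. Orders of magnitude of functions of $t$ refer to its norm. Some results require

$$\int t^2\lambda(t)\,dt<\infty. \tag{2}$$

This follows from the assumption in [1, Thm. 1] that the characteristic function of $\lambda$ has two bounded derivatives.

With $c_Z(t)=Ee^{it^TZ}$, put

$$D_Z(t)=c_Z(t)-\prod_kc_{Z_k}(t_k).$$

Define $\hat c_Z$ and $\hat D_Z$ in the same way from $\hat E$. Then $D_Z=0$ exactly when $Z$ has independent components. The norm $\|\hat D_Z\|$ is unchanged by translations, permutations and sign changes of the components. We therefore center every source that has a mean.

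Suppose the empirical laws of $Z_n$ converge weakly to the law of $Z$, and $B_n\to B$. Since $|\hat D|\le2$, Slutsky's lemma and dominated convergence give

$$\hat D_{B_nZ_n}\to D_{BZ}\quad\text{in }\mathcal H. \tag{3}$$

The CHFICA estimator $\hat W$ is any measurable minimizer of $\|\hat D_{W\mathbf X}\|$ over the compact set of matrices with unit rows. Convergence statements are understood *up to labeling*, that is, after choosing the order and signs of the rows.

In [1], the labeling is fixed by making the entry of largest modulus in each row positive and sorting the rows lexicographically. This does not change the infimum of the contrast. It eventually agrees with our labeling unless $W_P$ has a tie under that rule, where the rule can be discontinuous.

### B. Consistency and the Limit Law

Write $c_k=c_{S_k}$. For integrable sources and $j\ne k$, set

$$L_{jk}(t)=t_j\,c_k'(t_k)\prod_{l\ne k}c_l(t_l),\qquad LH=\sum_{j\ne k}H_{jk}L_{jk}. \tag{4}$$

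Also set

$$\zeta(t)=e^{it^T\mathbf S}-c_{\mathbf S}(t)-\sum_k\big(e^{it_kS_k}-c_k(t_k)\big)\prod_{l\ne k}c_l(t_l).$$

**Theorem 1:** *Under the identifiability conditions, the following hold.*

*i) $\hat W\to W_P$ almost surely.*

*ii) If (2) holds and $E\|\mathbf S\|<\infty$, then $\sqrt n\,\|\hat W-W_P\|=O_P(1)$.*

*iii) Under the conditions of ii), $\sqrt n(\hat WW_P^{-1}-I)\to_d\mathcal N(0,{\rm cov}(\delta))$. Here, with $\omega=W_PW_P^T$, the random matrix $\delta$ is the unique solution of*

$$\langle L_{jk},\,L\delta+\zeta\rangle=0\quad(j\ne k),\qquad \delta_{kk}=-\sum_{j\ne k}\omega_{kj}\delta_{kj}. \tag{5}$$

In [1], the off-diagonal equations are displayed pair by pair, with their coefficients left to [2]. System (5) specifies the limit law in full.

*Proof of i):* Almost surely, the empirical law of $\mathbf X$ converges weakly to its true law. By (3) and minimality, every limit point $W$ of $\hat W$ satisfies

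$$\|D_{W\mathbf X}\|\le\|D_{W_P\mathbf X}\|=0.$$

By Lemma 1, each column of $WA$ has at most one nonzero entry. No row vanishes, and $W$ and $W_P$ both have unit rows. Hence $WA$ is a signed permutation matrix.

*Proof of ii) and iii):* Write $W=(I+H)W_P$, and let $h$ be the off-diagonal part of $H$. The $k$th row of $W$ has unit length exactly when

$$2H_{kk}+2\sum_{j\ne k}\omega_{kj}H_{kj}+\|H_kW_P\|^2=0,$$

where $H_k$ is the $k$th row of $H$. By the implicit function theorem, $h$ is a free coordinate near zero, and

$$H_{kk}=-\sum_{j\ne k}\omega_{kj}h_{kj}+O(\|h\|^2). \tag{6}$$

Put $\varepsilon=\hat D_{\mathbf S}$, which tends to zero almost surely. By Lemma 2, $h\mapsto Lh$ is injective and, almost surely,

$$\hat D_{(I+H)\mathbf S}=\varepsilon+Lh+o(\|h\|)$$

along every sequence $h\to0$.

Let $\hat h$ correspond to $\hat W$. Comparison with $h=0$ gives $\|L\hat h\|\le2\|\varepsilon\|+o(\|\hat h\|)$, so $\hat h=O(\|\varepsilon\|)$. Let $h^*$ minimize $\|\varepsilon+Lh\|$. It is a bounded linear function of $\varepsilon$. Pythagoras' theorem and comparison with $h^*$ give

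$$\|L(\hat h-h^*)\|^2=\|\varepsilon+L\hat h\|^2-\|\varepsilon+Lh^*\|^2=o(\|\varepsilon\|^2).$$

Thus $\hat h=h^*+o(\|\varepsilon\|)$.

It remains to expand $\varepsilon$. With $d_k=\hat c_{S_k}(t_k)-c_k(t_k)$, telescoping the product of the marginals gives

$$|\varepsilon-\hat E\zeta|\le\sum_{k<l}|d_k||d_l|.$$

By independence, $E|d_k|^2|d_l|^2\le n^{-2}$, so $\varepsilon=\hat E\zeta+O_P(1/n)$. Since $\zeta$ is bounded and centered, $\varepsilon=O_P(n^{-1/2})$.

The normal equations for $h^*$, together with (6), now give

$$\hat WW_P^{-1}-I=\hat E\delta+o_P(n^{-1/2}).$$

The matrix $\delta$ is bounded and centered, so the ordinary central limit theorem finishes the proof. ∎

## III. Prewhitening in Source Coordinates

Let $\hat\Sigma$ be the sample covariance matrix of $\mathbf X$. The prewhitened estimator $\tilde W$ minimizes $\|\hat D_{W\mathbf X}\|$ over the matrices $W=O\hat\Sigma^{-1/2}$ with $O$ orthogonal. These are exactly the solutions of $W\hat\Sigma W^T=I$. We write $[\tilde W]$ for $\tilde W$ with its rows scaled to unit length.

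Put

$$\sigma_k^2=\widehat{\rm var}\,S_k,\qquad \Gamma={\rm diag}(\sigma_k),\qquad U=\Gamma^{-1}\mathbf S,$$

and let $R$ be the sample correlation matrix of $\mathbf S$. The $\sigma_k$ are eventually positive. Given the separate empirical laws of the sources, each off-diagonal entry of $R$ has mean square $1/(n-1)$, by Lemma 3. Hence, with no moment assumption,

$$R=I+O_P(n^{-1/2}). \tag{7}$$

In particular, $\tilde W$ is defined with probability tending to one. The substitution $C=WA\Gamma$ gives $W\mathbf X=CU$, so

$$\hat C=\tilde WA\Gamma\quad\text{minimizes }\|\hat D_{CU}\|\text{ subject to }CRC^T=I. \tag{8}$$

One feasible choice is $C=R^{-1/2}$.

There are now two notions of consistency. The first is $\hat C\to_PI$. Since $\hat CR$ is the matrix of sample correlations between $\tilde W\mathbf X$ and $\mathbf S$, this says that each recovered source becomes perfectly correlated with a true one.

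The second, used in [1], is $[\tilde W]\to_PW_P$. Since $\tilde WA=\hat C\Gamma^{-1}$, it is equivalent, up to labeling, to

$$\frac{\hat C_{jk}}{\hat C_{jj}}\cdot\frac{\sigma_j}{\sigma_k}\to_P0\qquad(j\ne k). \tag{9}$$

## IV. Large-Sample Behavior of Prewhitened CHFICA

### A. Recovery of the Sources

**Theorem 2:** *Under the identifiability conditions, $\hat C\to_PI$ up to labeling in each of the following cases.*

*a) At most one source has infinite variance.*

*b) $m=2$ and (2) holds.*

*Proof of a):* Let $Z_k=S_k/\sqrt{{\rm var}\,S_k}$ when the variance is finite, and $Z_k=0$ otherwise. By Lemma 4, the empirical law of $U$ converges weakly to the law of $Z$ almost surely.

By (7), every subsequence has a further subsequence along which $R\to I$ almost surely. Along it, $\hat C$ is bounded and every limit point $C$ is orthogonal. Comparison with $R^{-1/2}$ and (3) give $D_{CZ}=0$. By Lemma 1, at least $m-1$ columns of $C$ are signed coordinate vectors. Orthogonality forces the remaining column to be one as well.

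*Proof of b):* By a), we may assume that both variances are infinite. Put $a_k=\min(1,|U_k|)$ and

$$p=\hat E(a_1^2+a_2^2),\qquad q=\hat E(a_1^4+a_2^4).$$

We show that the minimum of the contrast is $o_P(q)$, whereas the contrast is at least of order $q$ away from the signed permutations.

Lemma 4 gives $\hat EU_k^2\to1$ and $p^2=o(q)$. Also $q\ge1/n$, because $\hat EU_1^2\ge1$ forces $|U_1|\ge1$ at some sample point. We work on the event that $r=R_{12}$ satisfies $|r|\le1/2$, whose probability tends to one.

Let $\kappa(x)=\int(1-\cos tx)\lambda(t)\,dt$. This function is continuous and positive for $x\ne0$. It tends to $1$ at infinity, and $\kappa(x)/x^2$ has a finite positive limit at zero. Thus $\kappa(x)$ lies between two positive multiples of $\min(1,x^2)$.

The functions $\Phi_x(t)=e^{itx}-1$ in $L^2(\lambda)$ satisfy

$$\|\Phi_x-\Phi_{x'}\|^2=2\kappa(x-x'),\qquad \int\Phi_x\lambda=-\kappa(x).$$

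Moreover, for any $Y=(Y_1,Y_2)$,

$$\hat D_Y(t)=\widehat{\rm cov}\big(\Phi_{Y_1}(t_1),\Phi_{Y_2}(t_2)\big). \tag{10}$$

*Upper bound.* Lemma 3 and (10) give

$$\|\hat D_U\|=O_P(p/\sqrt n)=O_P(p\sqrt q).$$

Put $a=a_1+a_2$ and $u=|U_1|+|U_2|$. Since $u\le a(1+u)$, the Cauchy–Schwarz inequality gives $\hat Eu\le K\sqrt p$ and $\hat Eau\le K\sqrt q$ eventually. By Lemma 3 again,

$$|r|\le\hat E|U_1U_2|+\hat E|U_1|\,\hat E|U_2|=O_P(p).$$

For $Y=R^{-1/2}U$, we have $\|\Phi_{Y_k}-\Phi_{U_k}\|\le K|r|u$, and both $\|\Phi_{Y_k}\|$ and $\|\Phi_{U_k}\|$ are at most $Ka$. Changing one argument of (10) at a time yields

$$\|\hat D_Y-\hat D_U\|\le K|r|\,(\hat Eau+\hat Ea\,\hat Eu)=O_P(p\sqrt q).$$

Since $R^{-1/2}$ is feasible,

$$\|\hat D_{\hat CU}\|=O_P(p\sqrt q)=o_P(q). \tag{11}$$

*Lower bound.* Now let $Y=\hat CU$. The constraint bounds the entries of $\hat C$ by $2$ in modulus. Fix $\eta\in(0,1)$, and consider the event that all four have modulus at least $\eta$. On this event, at every sample point,

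$$\kappa(Y_1)\kappa(Y_2)+a_1^2a_2^2\ge b_\eta\,(a_1^4+a_2^4), \tag{12}$$

where $b_\eta>0$ is a constant.

Indeed, if $|U_2|\le\eta|U_1|/4$, then both $|Y_k|$ are at least $\eta|U_1|/2$, and the first term suffices. The same holds with the indices exchanged. In the remaining case, $a_1/a_2$ lies between $\eta/4$ and $4/\eta$, and the second term suffices.

Integrate (10) against the weight. Since $\hat E\kappa(Y_k)\le Kp$, and $\hat Ea_1^2a_2^2=O_P(p^2)$ by Lemma 3, inequality (12) gives

$$\|\hat D_Y\|\ge\widehat{\rm cov}\big(\kappa(Y_1),\kappa(Y_2)\big)\ge b_\eta q-O_P(p^2)=\big(b_\eta-o_P(1)\big)q.$$

By (11), the event has probability tending to zero. Hence $\min_{j,k}|\hat C_{jk}|\to_P0$.

Finally, $\hat CR^{1/2}$ is orthogonal and $R\to_PI$. An orthogonal $2\times2$ matrix with a zero entry is a signed permutation matrix, so the result follows by compactness. ∎

### B. Consistency After Row Normalization

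**Theorem 3:** *Under the identifiability conditions, $[\tilde W]\to_PW_P$ up to labeling in each of the following cases.*

*i) All sources have finite variance.*

*ii) Only $S_1$ has infinite variance, $P(|S_1|>x)=O(1/x)$, and (2) holds.*

*iii) $m=2$, both sources are stable with the same index $\alpha<2$, and (2) holds.*

*Proof:* In cases i) and iii), all ratios $\sigma_j/\sigma_k$ are $O_P(1)$, by the law of large numbers and Lemma 4 respectively. Then (9) follows from Theorem 2.

In case ii), $\sigma_1=O_P(\sqrt n)$ by Lemma 4. It therefore suffices to show that $\hat C_{1k}=o_P(n^{-1/2})$ for $k>1$.

With $U'=(U_2,\dots,U_m)$ and $t'=(t_2,\dots,t_m)$, we have

$$\hat D_U(t)=\widehat{\rm cov}\big(e^{it_1U_1},e^{it'^TU'}\big)+\hat c_{U_1}(t_1)\,\hat D_{U'}(t').$$

Iterating this identity and applying Lemma 3 shows that $\hat D_U$ and $\hat D_{U'}$ are $O_P(n^{-1/2})$. Since $\hat c_{U_1}\to1$ in $L^2(\lambda)$, the same identity and lemma give

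$$\hat D_U=\hat D_{U'}+o_P(n^{-1/2}).$$

Write $\hat C=I+H$, so that $H\to_P0$. Apply Lemma 2, along almost surely convergent subsequences, to the limit $Z$ in the proof of Theorem 2a). Here $L$ is formed from $Z$, and $Z_1=0$. Comparison with $R^{-1/2}$, the constraint in (8), and (7) give

$$\|LH\|+\|H+H^T\|=O_P(n^{-1/2})+o_P(\|H\|).$$

The left side is a norm in $H$. Indeed, $L$ determines every off-diagonal entry outside the first column, and $H+H^T$ determines the rest. Hence $H=O_P(n^{-1/2})$.

Let $N$ be the antisymmetric matrix with $N_{1k}=H_{1k}$ for $k>1$ and zeros outside its first row and column. The matrix

$$e^{-N}\hat C=I+H-N+O_P(1/n)$$

is feasible. Because $Z_1=0$, formula (4) shows that $v=\hat D_{U'}+L(H-N)$ does not depend on $t_1$, whereas $LN$ is odd in $t_1$. These two functions are therefore orthogonal. Comparing $\hat C$ with $e^{-N}\hat C$ gives

$$\|v\|^2+\|LN\|^2\le\|v\|^2+o_P(1/n).$$

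The functions $L_{1k}$ are linearly independent, so $N=o_P(n^{-1/2})$. ∎

### C. Failure After Row Normalization

**Theorem 4:** *Let $m=2$, let $A$ be any mixing matrix as in (1), and let $\lambda$ be the standard normal density. Let*

$$c_1(t)=e^{-|t|^{1/2}},\qquad c_2(t)=e^{-|t|^\beta},\qquad 1.9\le\beta\le2.$$

*Then $[\tilde W]$ does not converge in probability to $W_P$ under any labeling.*

The value $\beta=2$ contradicts case ii) of [1, Thm. 4], and the values $\beta<2$ contradict case iii).

*Proof:* Suppose that (9) holds, and choose signs so that $\hat C_{jj}\ge0$. We show that the first-order condition then forces a certain randomly signed sum to be $O_P(1)$, although its conditional variance diverges.

*Consequences of (9).* Lemma 4 gives

$$\sigma_1\asymp_Pn^{3/2},\qquad \sigma_2=O_P(n^{1/38}),\qquad \hat E|U_1|=O_P(n^{-1/2}).$$

Since $\hat C=O_P(1)$, (9) yields $\hat C_{12}=O_P(1/n)$. The $(1,1)$, $(1,2)$ and $(2,2)$ entries of $\hat CR\hat C^T=I$, taken in this order with (7), then give

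$$\hat C_{11}=1+O_P(1/n),\qquad \hat C_{21}=O_P(n^{-1/2}),\qquad \hat C_{22}=1+O_P(1/n).$$

Set

$$x=S_1/(\hat ES_1^2)^{1/2}=(1+O_P(1/n))\,U_1,\qquad y=U_2-\hat EU_2.$$

Let $Y=\hat C(U_1,y)^T$, which is a translate of $\hat CU$. The estimates above imply

$$\hat E\|Y-(x,y)^T\|=O_P(1/n),\qquad \hat E\|Y-(x,y)^T\|^2=O_P(1/n). \tag{13}$$

Hence $\hat D_Y=\hat D_{(x,y)}+O_P(1/n)$. Lemma 3 shows that $\hat D_{(x,y)}$ and $\hat E|xy|$ are $O_P(n^{-1/2})$. By (13), $\hat E|Y_1|$ and $\hat E|Y_1Y_2|$ are $O_P(n^{-1/2})$ as well.

*The first-order condition.* Rotating $Y$ preserves feasibility. Thus $\langle\hat D_Y,\dot D\rangle=0$, where the derivative along rotations is

$$\dot D=it_1\widehat{\rm cov}\big(Y_2e^{it_1Y_1},e^{it_2Y_2}\big)-it_2\widehat{\rm cov}\big(e^{it_1Y_1},Y_1e^{it_2Y_2}\big).$$

The second term has modulus at most $2|t_2|\hat E|Y_1|$. In the first term, replacing $e^{it_1Y_1}$ by $1$ costs at most $2t_1^2\hat E|Y_1Y_2|$. Then replacing $Y_2$ by $y$ costs at most $|t_1|(1+|t_2|)(\hat E|Y_2-y|^2)^{1/2}$. With $w=\hat c_y'$, we obtain

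$$\dot D=t_1w(t_2)+O_P(n^{-1/2}).$$

Consequently,

$$\widehat{\rm cov}\big(f(x),g(y)\big)=\langle\hat D_{(x,y)},\,t_1w(t_2)\rangle=O_P(1/n), \tag{14}$$

where

$$f(s)=se^{-s^2/2},\qquad g(s)={\rm Re}\int ie^{its}\,\overline{w(t)}\,\lambda(t)\,dt.$$

Both $|f|$ and $|g|$ are at most $1$.

*The size of the fluctuations.* Since $\hat Ey=0$, $\hat Ey^2=1$ and $\hat E\,yg(y)=\|w\|^2$, the Cauchy–Schwarz inequality gives $\widehat{\rm var}\,g(y)\ge\|w\|^4$. Moreover, eventually,

$$K\|w\|\ge\int_0^1|w(t)|\,dt\ge\hat E(1-\cos y)\ge K^{-1}\sigma_2^{-2}.$$

The last step holds because eventually $\sigma_2\ge1$ and a fixed positive fraction of the sample satisfies $1/2\le|S_2-\hat ES_2|\le1$.

By the stable tail asymptotics quoted in Lemma 4, the number of observations with $n^{3/2}\le|S_1|\le2n^{3/2}$ is $\asymp_Pn^{1/4}$. Uniformly over these observations, $|f(x)|\asymp_P1$. Since $\sigma_2^8=O_P(n^{4/19})$ and $4/19<1/4$,

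$$\mu:=n\,\hat Ef(x)^2\cdot\widehat{\rm var}\,g(y)\to_P\infty.$$

For $\nu=1,\dots,n$, put

$$b_\nu=f(x(\nu))\,\big(g(y(\nu))-\hat Eg(y)\big),$$

so that $|b_\nu|\le2$. By Lemma 3, $\sum b_\nu^2$ has conditional mean $\mu$ and conditional variance at most $8\mu$. Hence $\sum b_\nu^2\to_P\infty$.

Now condition instead on all the $|S_1(\nu)|$ and $S_2(\nu)$. As $S_1$ is symmetric and $f$ is odd, the $b_\nu$ have fixed moduli and independent fair signs. Lindeberg's central limit theorem gives $|\sum b_\nu|\to_P\infty$. But (14) says that $\sum b_\nu=O_P(1)$, a contradiction. ∎

## V. Conclusion

The consistency of CHFICA follows from dominated convergence and identifiability. For integrable sources and a weight of finite variance, its limit law is that of a linear least-squares problem.

After prewhitening, the sources are recovered in the sense of sample correlation under the conditions of Theorem 2. The row-normalized matrix is consistent under the conditions of Theorem 3, but not in the full generality stated in [1]. We have not determined the exact range of tails for which it is consistent. Nor have we treated additive noise, or prewhitening of three or more sources with at least two heavy tails.

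## Appendix

We use the Darmois–Skitovich theorem [12, Thm. 3.1.1] in the following form. *If $Z_1,\dots,Z_m$ are independent, and $\sum a_kZ_k$ is independent of $\sum b_kZ_k$, then each $Z_k$ with $a_kb_k\ne0$ is Gaussian or constant.*

In Lemmas 1 and 2, $Z$ has independent components, at most one of which is a nonconstant Gaussian.

**Lemma 1:** *If $D_{BZ}=0$, then each column of $B$ that multiplies a nonconstant $Z_k$ has at most one nonzero entry.*

*Proof:* By the theorem just quoted, the only nonconstant $Z_k$ that can enter two components of $BZ$ is the Gaussian one. Let its coefficients be $a,b$ and its variance $v$. The joint characteristic function of the two components at $(s,t)$ is the product of the marginal ones times $e^{-abvst}$. The marginal ones do not vanish near the origin, so independence forces $ab=0$. ∎

**Lemma 2:** *Assume (2), let $Z$ be integrable and centered, and define $L$ by (4) with $c_k=c_{Z_k}$.*

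*a) The $L_{jk}$ with $Z_k$ nonconstant are linearly independent over $\mathbb R$. The others vanish.*

*b) Suppose the empirical laws of $Z_n$ converge weakly to the law of $Z$, and $\hat E\|Z_n\|\to E\|Z\|$. Then, whenever $H_n\to0$,*

$$\hat D_{(I+H_n)Z_n}=\hat D_{Z_n}+LH_n+o(\|H_n\|).$$

*Proof:* a) A constant $Z_k$ is zero, so $c_k'=0$. Now suppose $LH=0$. Near the origin, put $\psi_k=c_k'/c_k$, so that $\psi_k(0)=0$. Setting all coordinates except $t_j,t_k$ to zero gives

$$H_{jk}t_j\psi_k(t_k)+H_{kj}t_k\psi_j(t_j)=0.$$

If $H_{jk}\ne0$, then $\psi_k(t)=\gamma t$ near zero for some $\gamma$. Thus $c_k(t)=e^{\gamma t^2/2}$ there, which determines all moments and makes $Z_k$ Gaussian or constant. If $Z_k$ is nonconstant, then $\gamma\ne0$. The same equation then makes $Z_j$ a second nonconstant Gaussian, which is excluded.

b) Write $\hat c=\hat c_{Z_n}$, and let $B_j$ be the $j$th row of $B$. Then

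$$\frac{\partial\hat D_{BZ_n}(t)}{\partial B_{jk}}=t_j\Big[\partial_k\hat c(B^Tt)-\partial_k\hat c(t_jB_j^T)\prod_{l\ne j}\hat c(t_lB_l^T)\Big].$$

This has modulus at most $2|t_j|\hat E\|Z_n\|$. The hypotheses imply uniform integrability, so $\hat c$ and $\nabla\hat c$ converge locally uniformly to $c_Z$ and $\nabla c_Z$.

At $B=I+sH_n$ with $0\le s\le1$, the derivative therefore converges pointwise. The limit is $L_{jk}$ if $j\ne k$, because $EZ_k=0$, and it is zero if $j=k$. Integrate over $s$, and apply dominated convergence using (2). ∎

**Lemma 3 (Pitman):** *Let $V,V'$ be independent random vectors, and let $\mathcal F$ be generated by their two separate empirical laws in an i.i.d. sample. Let $f=f(V)$ and $g=g(V')$ be complex functions whose form may depend on $\mathcal F$. Then*

$$E[\hat Efg\mid\mathcal F]=\hat Ef\,\hat Eg,\qquad E\big[|\widehat{\rm cov}(f,g)|^2\mid\mathcal F\big]=\frac{\widehat{\rm var}f\ \widehat{\rm var}\,g}{n-1}.$$

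The $O_P$ bounds drawn from this lemma follow by the conditional Markov inequality, after integration in $t$ where needed.

*Proof:* Given $\mathcal F$, the two lists of values are paired by a uniform random permutation $\pi$. This gives the first identity.

For the second, center both lists. Then $Eg_{\pi(\nu)}\bar g_{\pi(\nu')}$ equals $\widehat{\rm var}\,g$ if $\nu=\nu'$, and $-\widehat{\rm var}\,g/(n-1)$ otherwise. Also $\sum_{\nu\ne\nu'}f_\nu\bar f_{\nu'}=-n\,\widehat{\rm var}f$. Expanding $E|n^{-1}\sum f_\nu g_{\pi(\nu)}|^2$ gives the result. ∎

**Lemma 4:** *For a real random variable $S$, let $\sigma^2=\widehat{\rm var}\,S$, $U=S/\sigma$ and $a=\min(1,|U|)$.*

*a) If $ES^2=\infty$, then almost surely $\sigma\to\infty$, $\hat E|U|\to0$, $\hat EU^2\to1$, and $(\hat Ea^2)^2=o(\hat Ea^4)$.*

*b) If $P(|S|>x)=O(x^{-\alpha})$ and $\gamma>\alpha>0$, then $\hat E|S|^\gamma=O_P(n^{\gamma/\alpha-1})$. If $S$ is nonconstant and stable with index $\alpha<2$, then $\sigma\asymp_Pn^{1/\alpha-1/2}$.*

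*Proof:* a) Let $V$ be either $|S|$ or $\min(S^2,\sigma^2)$. For $M\ge1$, the Cauchy–Schwarz inequality gives Klass's truncation bound

$$\hat EV\le M^2+\big(\hat E1_{\{|S|>M\}}\cdot\hat EV^2\big)^{1/2}.$$

Letting $n\to\infty$ and then $M\to\infty$ shows that $(\hat EV)^2=o(\hat EV^2)$ whenever $\hat EV^2\to\infty$.

For $V=|S|$, this gives $\sigma^2\sim\hat ES^2\to\infty$ and the first three claims. For $V=\min(S^2,\sigma^2)=\sigma^2a^2$, we then have $\liminf\hat EV^2\ge E\min(S^4,M)$ for every $M$. Hence $\hat EV^2\to\infty$, which gives the fourth claim.

b) With probability at least $1-KM^{-\alpha}$, no observation exceeds $T=Mn^{1/\alpha}$ in modulus. Also $E\min(|S|,T)^\gamma\le KT^{\gamma-\alpha}$. Markov's inequality proves the first claim.

For a nonconstant stable law with $\alpha<2$, the quantity $x^\alpha P(|S|>x)$ has a finite positive limit [13, Ch. XVII]. Therefore $\max_\nu|S(\nu)|\asymp_Pn^{1/\alpha}$. This bounds $\hat ES^2$ from below, and the first claim bounds it from above. Finally, $\sigma^2\sim\hat ES^2$ by a). ∎
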